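\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Deriving the Volterra Series of a Stochastic\\ Recurrent Neural Network Using Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a recurrent neural network depends nonlinearly on the whole history of its input. For continuous-time stochastic recurrent neural networks (SRNNs), Lim's memory representation expresses this dependence as a unique convergent Volterra series, whose kernels are explicit averages over the dynamics without input. We give a short, self-contained proof of this theorem. It follows the first two moments of one bounded It\^o process. The first moment generates the series and its kernels, and the second bounds the remainder. No change of measure, Wiener chaos or Schauder theory is needed. The proof also shows that the series converges for inputs of any size and for all bounded Lipschitz activations, with an error bound that does not depend on the number of neurons or on the recurrent weights.

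\medskip
\noindent{\bf Keywords:} Recurrent Neural Networks, Nonlinear Response, Volterra Series, It\^o's Formula
\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network reads a signal through a hidden state that is fed back into its own evolution. This feedback gives the network a memory, and it also makes the map from input to output hard to describe. A classical description of such maps is the Volterra series, the analogue of a power series for functions of a signal \cite{BCD,Brockett}.

The main theorem of Lim \cite[Theorem 4.1]{Lim}, called the \emph{memory representation}, provides such a series for the mean output of a stochastic recurrent neural network (SRNN). It is stated for small inputs and analytic activations, and the later representations in \cite{Lim} are built on it. Its proof computes the functional derivatives of the output one order at a time, with the help of parabolic regularity theory. This suggests two questions:
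\begin{itemize}
\item[(Q1)] {\it Can the series, its kernels and its convergence all be obtained from one elementary computation?}
\item[(Q2)] {\it Does convergence require small inputs and analytic activations?}
\end{itemize}
We answer the first question positively and the second negatively. Both answers come from the fact that the input and the noise act on the output through the same gradient.

Section \ref{s:model} recalls the model and compares our argument with earlier ones. Section \ref{s:response} fixes notation and explains the idea. Section \ref{s:main} states the results, and Section \ref{s:concl} concludes. Complete proofs are in the Supplementary Material ({\bf SM}).

\section{Stochastic Recurrent Neural Networks (SRNNs)}\label{s:model}

Let $T>0$, and let $B$ be an $r$-dimensional Wiener process with respect to a filtration $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. A function belongs to $C_b^\infty$ if it is smooth and bounded and each of its derivatives is bounded.

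\subsection{Model}

\begin{defn}[Continuous-time SRNNs \cite{Lim}]
Let $u:[0,T]\to\RR^m$ be a deterministic input. The hidden state of the SRNN is the $\RR^d$-valued solution of
\begin{equation}\label{sde}
dh_t=\big(\phi(h_t)+Cu_t\big)\,dt+\sigma\,dB_t,\qquad \phi(x)=-\Gamma x+a(Wx+b),
\end{equation}
with $h_0$ measurable with respect to $\mathcal F_0$. Its output at time $t$ is $\EE f(h_t)$. Here $\Gamma,W,C,\sigma$ are constant matrices, $b$ is a constant vector, and the activations $a:\RR^d\to\RR^d$ and $f:\RR^d\to\RR$ are bounded and Lipschitz.
\end{defn}

A vector-valued $f$ is treated one component at a time.

\subsection{Related Work}\label{s:related}

The theorem and the formula for its kernels are due to Lim \cite{Lim}, who extends the linear response theory of Chen and Jia \cite{CJ}. That proof uses Schauder estimates to differentiate the perturbed transition operators. It then differentiates products of these operators inductively, by means of telescoping identities. Convergence of the Taylor series is inferred from the existence of all derivatives, without a bound on the remainder. Our argument replaces these steps and supplies such a bound.

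We know of no later proof written for this theorem, but three alternatives can be assembled from the literature.
\begin{itemize}
\item[(i)] The closest uses the formula of Veretennikov and Krylov \cite{VK}; see also \cite[Section 5]{Krylov} and \cite[Example 10.4]{LR}. It expands a function of the unperturbed state in multiple Wiener integrals, with the same iterated gradients as kernels. One removes the input by Girsanov's theorem, expands the Girsanov density in Wiener chaos too, and pairs the two expansions by orthogonality.
\item[(ii)] One can first prove a smoothing estimate $\|\nabla P_tg\|_\infty\le ct^{-1/2}\|g\|_\infty$ for the unperturbed semigroup \cite{EL,BGL}. One then sums a perturbation series with singular kernels, as in \cite{Kunze}. The constants depend on the recurrent weights.
\item[(iii)] If the activations have a uniform radius of analyticity, one can apply deterministic Volterra theory \cite{Brockett,LK} to each Brownian path and average. This covers small inputs.
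\end{itemize}
Our proof starts, like (i), from It\^o's formula and the backward equation. After that it needs only the Cauchy--Schwarz inequality. In particular, the change of measure and both chaos expansions disappear. For activations in $C_b^\infty$, no smoothing estimate or analyticity is used. To reach Lipschitz activations we derive the estimate in (ii) from our main lemma, and use it only to define and identify the limiting kernels.

The individual ingredients are known. Our first moment identity is Duhamel's formula. Our second moment inequality is the standard weighted a priori estimate for backward stochastic differential equations \cite{PP,EPQ}. At zero input it comes from the variance identity that is iterated in \cite{VK,Krylov}, and that was recently used for linear response in \cite{VVBS}. What we add is the observation that iterating the weighted estimate along the \emph{driven} process bounds the remainder of the response series directly.

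\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We prove the memory representation, including the kernel formula and uniqueness, from a single lemma on two moments (Lemma \ref{l:two} and Section \ref{s:proof}).
\item[(2)] We remove the assumptions of small input, analyticity, confinement and stability, and we obtain an explicit truncation error (Theorem \ref{t:main}).
\end{itemize}

\section{Nonequilibrium Response of SRNNs}\label{s:response}

\subsection{Preliminaries and Notation}

As in \cite{Lim}, we split the input into an amplitude and a direction, $Cu_s=\gamma(s)U_s$. We fix any measurable $U:[0,T]\to\RR^d$ with $|U_s|\le1$, and let $\gamma$ range over real functions of either sign. From now on $h$ solves \eqref{sde} with forcing $\gamma(s)U_s$, and
\[
F_t[\gamma]:=\EE f(h_t).
\]

The unperturbed process $\bar h$ is the solution with $\gamma=0$ and $\bar h_0=h_0$. We write $\bar h^x$ when it starts at the point $x$. Its semigroup and generator are
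\[
P_tg(x)=\EE g(\bar h^x_t),\qquad
\mathcal L^0=\phi\cdot\nabla+\tfrac12\sum_{i,j}(\sigma\sigma^T)_{ij}\,\partial_i\partial_j .
\]
For $s<t$ put
\[
Q_{s,t}\,g:=U_s\cdot\nabla P_{t-s}g .
\]
Let $\Delta^n_t=\{t>s_1>\dots>s_n>0\}$ and $s_0=t$. For $s\in\Delta^n_t$ define
\begin{equation}\label{kernel}
f_0:=f,\qquad f_n:=Q_{s_n,s_{n-1}}f_{n-1},\qquad K_n(t,s):=\EE f_n(\bar h_{s_n}).
\end{equation}
The dependence of the function $f_n$ on $(t,s)$ is left implicit. Written out,
\[
K_n(t,s)=\EE\big[P_{s_n}(U_{s_n}\!\cdot\!\nabla)P_{s_{n-1}-s_n}\cdots(U_{s_1}\!\cdot\!\nabla)P_{t-s_1}f\big](h_0).
\]
Finally, $\gamma^{\otimes n}(s):=\gamma(s_1)\cdots\gamma(s_n)$. For $n=0$ an integral in $s$ means its integrand.

\subsection{Key Ideas}

Consider $M_s=(P_{t-s}g)(h_s)$. This is the forecast of $g(h_t)$ made at time $s$ by an observer who sees the driven state but expects no further input. By It\^o's formula,
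\[
dM_s=\nabla P_{t-s}g(h_s)\cdot\big(\gamma(s)U_s\,ds+\sigma\,dB_s\big).
\]

The first moment of $M$ expresses $\EE g(h_t)$ as its unperturbed value plus an integral of $\EE\,Q_{s,t}g(h_s)$. The latter has the same form as $\EE g(h_t)$, so the identity can be substituted into itself. This produces the series, but each substitution puts one more derivative into the remainder.

The second moment of $M$ controls that derivative. The noise increases $\EE M_s^2$ at a rate comparable to $\EE|\nabla P_{t-s}g(h_s)|^2$, and the final value of $\EE M_s^2$ is $\EE g(h_t)^2$. After allowing for the drift, the mean square of $Q_{s,t}g$, integrated in time, is therefore bounded by the mean square of $g$. This inequality can also be substituted into itself. Both recursions run along the driven process, so no change of measure is needed to compare them.

\section{Main Results}\label{s:main}

\subsection{Assumptions}

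\begin{ass}\label{a:main}
(a) $\gamma\in L^2(0,T)$. \quad (b) $\sigma\sigma^T\ge\lambda I$ for some $\lambda>0$.
\end{ass}

This is in force throughout, and it is implied by Assumption 4.1 of \cite{Lim}. That assumption also asks that $a,f$ be analytic and that the state stay in a compact set. These conditions serve there to make all derivatives of $a$ and $f$ bounded. We call the case $a,f\in C_b^\infty$ the \emph{smooth case}. It includes the hyperbolic tangent and the logistic function, and it is settled in Section \ref{s:B}. A nondegenerate diffusion does not stay in a nonrandom compact set, however. We therefore cover all bounded Lipschitz activations, by a short limiting argument in Section \ref{s:C}. The result then applies however the confinement condition is read.

\subsection{Representations for the Output Functional}

\begin{defn}[Response functions and Volterra series]\label{d:resp}
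A symmetric function $R\in L^1([0,t]^n)$ is the \emph{$n$th order response function} of $f$ if the $n$th Fr\'echet derivative of $F_t$ at zero satisfies
\[
\frac1{n!}D^nF_t[0](\psi,\dots,\psi)=\int_{[0,t]^n}R\,\psi^{\otimes n}\,ds\qquad\text{for all }\psi\in C([0,t]).
\]
Following \cite{BCD}, a series $\sum_n\int_{[0,t]^n}R_n\gamma^{\otimes n}ds$ is a \emph{convergent Volterra series} if its radius of convergence $1/\limsup_n\|R_n\|_{L^1}^{1/n}$ is positive.
\end{defn}

Let $R_f^{(n)}(t,\cdot)$ be the symmetric function on $[0,t]^n$ that equals $K_n(t,\cdot)/n!$ on $\Delta^n_t$. It is defined almost everywhere, and
\begin{equation}\label{cube}
\int_{[0,t]^n}R_f^{(n)}(t,s)\,\gamma^{\otimes n}(s)\,ds=\int_{\Delta_t^n}K_n(t,s)\,\gamma^{\otimes n}(s)\,ds .
\end{equation}
The strength of the input relative to the noise is measured by
\[
V_t:=\frac2\lambda\int_0^t\gamma(s)^2\,ds .
\]

\begin{thm}[Memory representation]\label{t:main}
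Let $t\in[0,T]$. The kernels \eqref{kernel} are well defined, and for every $\gamma\in L^2(0,T)$,
\begin{equation}\label{series}
F_t[\gamma]=\EE f(\bar h_t)+\sum_{n=1}^\infty\int_{[0,t]^n}R_f^{(n)}(t,s_1,\dots,s_n)\,\gamma(s_1)\cdots\gamma(s_n)\,ds .
\end{equation}
More precisely:
\begin{itemize}
\item[(a)] For every $N\ge1$,
\begin{equation}\label{error}
\Big|F_t[\gamma]-\sum_{n=0}^{N-1}\int_{[0,t]^n}R_f^{(n)}\gamma^{\otimes n}\,ds\Big|\le\|f\|_\infty\sqrt{\frac{e^{V_t}\,V_t^N}{N!}}\,.
\end{equation}
\item[(b)] For every $n\ge1$, $R_f^{(n)}(t,\cdot)$ is the $n$th order response function of $f$, and
\begin{equation}\label{norm}
\|R_f^{(n)}(t,\cdot)\|_{L^2([0,t]^n)}\le\|f\|_\infty\sqrt{\frac{(2/\lambda)^n}{n!}}\,.
\end{equation}
The series \eqref{series} converges absolutely and is a Volterra series with infinite radius of convergence.
\item[(c)] Suppose that another series of this form, with symmetric integrable kernels, converges to $F_t[\gamma]$ for all continuous $\gamma>0$ with $\|\gamma\|_\infty$ sufficiently small. Then its kernels equal $R_f^{(n)}(t,\cdot)$ almost everywhere.
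\end{itemize}
\end{thm}

\begin{rmk}[Comparison with the original statement]
In \cite{Lim} the constant term is normalized to zero. This amounts to subtracting $\EE f(\bar h_t)$ from $f$, which changes no other kernel. Our $K_n$ is the expression in \cite[Proposition 4.1(a)]{Lim}, with $\Delta\mathcal L_s=U_s\cdot\nabla$ as in Lemma B.4 there. Part (b) of that proposition rewrites the same expression with adjoint operators and is not needed here. As \eqref{cube} shows, $K_n$ is the kernel for integration over ordered times, in agreement with the formal derivation in \cite[Section 3.2]{Lim}. On the cube it must be divided by $n!$, a factor omitted in that proposition. Remark \ref{r:example} checks this on an example, and Remark \ref{r:sup} discusses the norm used for the kernels.
\end{rmk}

The uniformity of \eqref{error} gives an approximation by iterated integrals of the input, with no spectral assumption on the generator.

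\begin{cor}[Memoryless approximation]\label{c:poly}
For all $\epsilon,\rho>0$ there is a finite linear combination, with constant coefficients, of the functionals
\[
t^{p_0}\int_{\Delta_t^n}s_1^{p_1}u^{l_1}_{s_1}\cdots s_n^{p_n}u^{l_n}_{s_n}\,ds,\qquad n,p_i\in\{0,1,2,\dots\},\quad 1\le l_i\le m,
\]
that is within $\epsilon$ of $\EE f(h_t)$ for all $t\in[0,T]$ and all inputs with $\|u\|_{L^2}\le\rho$.
\end{cor}

These are the functionals of \cite[Theorem 4.2]{Lim}. Our coefficients depend on $\epsilon$ and $\rho$, and we make no claim about the spectral formula for the coefficients given there.

\section{Conclusion}\label{s:concl}

The memory representation of an SRNN follows from the first two moments of the forecast $(P_{t-s}g)(h_s)$. The series is obtained first, with an exact remainder, and the functional derivatives are then read off as its coefficients. The error bound \eqref{error} does not involve $d$, $\Gamma$, $W$, $b$, $a$ or the initial law. Thus, for a readout of given size, the number of Volterra terms needed for a given accuracy is bounded in terms of the ratio $V_t$ of input energy to noise strength alone.

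\appendix
\section*{\centering Supplementary Material (SM)}

\section{Preliminaries}

We take for granted It\^o's formula, and existence, uniqueness and the Markov property for stochastic differential equations with Lipschitz coefficients \cite{KS}. We also use the smooth dependence of solutions of ordinary differential equations on their initial values. The next lemma is classical, and we include its proof for completeness. Let $L=\|\Gamma\|+\operatorname{Lip}(a)\|W\|$, which is a Lipschitz constant for $\phi$.

\begin{lem}[Backward equation]\label{l:back}
Let $a,g\in C_b^\infty$. Then $P_tg(x)$ and each of its $x$-derivatives are bounded and continuous on $[0,T]\times\RR^d$, and
\[
\partial_tP_tg=\mathcal L^0P_tg,\qquad |\nabla P_tg|\le e^{Lt}P_t|\nabla g| .
\]
If $g$ and its $x$-derivatives are bounded and jointly continuous in $x$ and further real parameters, then so are $P_tg$ and its $x$-derivatives, jointly with $t$.
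\end{lem}

\begin{proof}
For each Brownian path, $y_t=\bar h_t^x-\sigma B_t$ solves the ordinary differential equation $\dot y=\phi(y+\sigma B_t)$. Hence $\bar h^x_t$ is smooth in $x$, with derivatives continuous in $(t,x)$. Each derivative of positive order solves a linear equation with matrix $\nabla\phi(\bar h_t^x)$. Its forcing is a polynomial in the derivatives of lower positive order, with bounded coefficients. By induction and Gronwall's lemma, each derivative is bounded by a nonrandom constant, and the first by $e^{Lt}$. Differentiating $\EE g(\bar h_t^x)$ under the expectation proves all the claims about $x$-derivatives.

By the semigroup property and It\^o's formula for the fixed function $P_tg$,
\[
P_{t+\delta}g(x)-P_tg(x)=\int_0^\delta\EE(\mathcal L^0P_tg)(\bar h_s^x)\,ds .
\]
The integrand is continuous in $s$, since $\mathcal L^0P_tg$ is continuous with at most linear growth. So $t\mapsto P_tg(x)$ is continuous and has the continuous right derivative $\mathcal L^0P_tg(x)$, which is therefore its derivative.
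\end{proof}

In the smooth case it follows that $f_n\in C_b^\infty$, and that
\begin{equation}\label{coords}
f_n(x)=\sum_{i_1,\dots,i_n}U^{i_1}_{s_1}\cdots U^{i_n}_{s_n}\,\big[\partial_{i_n}P_{s_{n-1}-s_n}\cdots\partial_{i_1}P_{t-s_1}f(x)\big],
\end{equation}
where each bracket is bounded and continuous for $x\in\RR^d$ and $T\ge t\ge s_1\ge\dots\ge s_n\ge0$. This justifies the uses of Fubini's theorem below.

\section{Proof of Main Results and Further Remarks}\label{s:B}

\subsection{An Auxiliary Lemma}

\begin{lem}[Two moments]\label{l:two}
Let $a,g\in C_b^\infty$ and $t\in[0,T]$. Then
\begin{align}
\EE g(h_t)&=\EE g(\bar h_t)+\int_0^t\gamma(s)\,\EE\,Q_{s,t}g(h_s)\,ds,\label{first}\\
\int_0^te^{V_s}\,\EE|\nabla P_{t-s}g(h_s)|^2\,ds&\le\frac2\lambda\,e^{V_t}\,\EE\big[g(h_t)^2\big].\label{second}
\end{align}
\end{lem}

\begin{proof}
Put $M_s=(P_{t-s}g)(h_s)$ and $Z_s=(\nabla P_{t-s}g)(h_s)$. Both processes are bounded, $M_t=g(h_t)$, and $\EE M_0=\EE g(\bar h_t)$. It\^o's formula and the backward equation give
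\[
dM_s=\gamma(s)\,U_s\cdot Z_s\,ds+Z_s\cdot\sigma\,dB_s .
\]
Taking expectations proves \eqref{first}.

By It\^o's formula for $M^2$, the function $q(s)=\EE M_s^2$ is absolutely continuous, and for almost every $s$,
\[
q'(s)=\EE\big[\,|\sigma^TZ_s|^2+2\gamma(s)M_s\,U_s\cdot Z_s\big]\ge\frac\lambda2\,\EE|Z_s|^2-\frac2\lambda\,\gamma(s)^2q(s).
\]
Here we used $|\sigma^TZ|^2\ge\lambda|Z|^2$ and $2|\gamma M||Z|\le\frac\lambda2|Z|^2+\frac2\lambda\gamma^2M^2$. Thus $(e^{V_s}q(s))'\ge\frac\lambda2e^{V_s}\EE|Z_s|^2$. Integrating over $[0,t]$ and using $q(0)\ge0$ proves \eqref{second}.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} in the Smooth Case}\label{s:proof}

\begin{proof}
(a) Apply Lemma \ref{l:two} to the function $f_{n-1}$ at time $s_{n-1}$. Since $|f_n|\le|\nabla P_{s_{n-1}-s_n}f_{n-1}|$, we obtain
\begin{align*}
\EE f_{n-1}(h_{s_{n-1}})&=K_{n-1}+\int_0^{s_{n-1}}\gamma(s_n)\,\EE f_n(h_{s_n})\,ds_n,\\
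\int_0^{s_{n-1}}e^{V_{s_n}}\EE\big[f_n(h_{s_n})^2\big]ds_n&\le\frac2\lambda\,e^{V_{s_{n-1}}}\EE\big[f_{n-1}(h_{s_{n-1}})^2\big].
\end{align*}
Chaining each of these for $n=1,\dots,N$ gives
\begin{align}
F_t[\gamma]-\sum_{n=0}^{N-1}\int_{\Delta_t^n}K_n\gamma^{\otimes n}\,ds&=\int_{\Delta_t^N}\gamma^{\otimes N}\,\EE f_N(h_{s_N})\,ds,\label{iter1}\\
\int_{\Delta_t^N}e^{V_{s_N}}\EE\big[f_N(h_{s_N})^2\big]ds&\le\Big(\frac2\lambda\Big)^Ne^{V_t}\|f\|_\infty^2.\label{iter2}
\end{align}
By the Cauchy--Schwarz inequality, \eqref{iter2} and $e^{V_{s_N}}\ge1$, the square of the right side of \eqref{iter1} is at most
\[
\frac1{N!}\Big(\int_0^t\gamma^2\,ds\Big)^N\cdot\Big(\frac2\lambda\Big)^Ne^{V_t}\|f\|_\infty^2=\frac{e^{V_t}V_t^N}{N!}\,\|f\|_\infty^2 .
\]
With \eqref{cube}, this proves \eqref{error}, and hence \eqref{series}.

\medskip\noindent
(b) Taking $\gamma=0$ in \eqref{iter2} gives $\int_{\Delta^n_t}K_n^2\,ds\le(2/\lambda)^n\|f\|_\infty^2$, which is \eqref{norm}. Call the right side of \eqref{norm} $c_n$, so that $c_n^{1/n}\to0$. Since $\|R_f^{(n)}\|_{L^1}\le t^{n/2}c_n$, the radius of convergence is infinite. The $n$th term of \eqref{series} comes from a symmetric $n$-linear form on $L^2$ of norm at most $c_n$. For $0\le k\le n$, its $k$th derivative is thus bounded by $n^kc_n\rho^{n-k}$ on the ball of radius $\rho$. So the series converges absolutely and may be differentiated term by term any number of times. Evaluating at $\gamma=0$ identifies the response functions.

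\medskip\noindent
(c) Let $D_n$ be the difference of the two $n$th kernels, and let $\gamma>0$ be continuous. Evaluated at $\epsilon\gamma$, the two series are power series in $\epsilon$ that agree for small $\epsilon>0$. Hence $\int D_n\gamma^{\otimes n}ds=0$ for every $n$. Now take $\gamma=1+z_1\psi_1+\dots+z_n\psi_n$, with arbitrary continuous $\psi_i$ and small real $z_i$. The coefficient of $z_1\cdots z_n$ gives $\int D_n(s)\psi_1(s_1)\cdots\psi_n(s_n)\,ds=0$. Such products span a dense subspace of $C([0,t]^n)$, so $D_n=0$ almost everywhere.
\end{proof}

\subsection{Proof of Corollary \ref{c:poly} in the Smooth Case}

\begin{proof}
Take $\gamma=|Cu|$, so that $V_t\le2\|C\|^2\rho^2/\lambda$. By \eqref{error}, one value of $N$ makes the truncation error less than $\epsilon/2$ for all the $t$ and $u$ concerned. By \eqref{coords} and $\gamma U=Cu$, the function $K_n\gamma^{\otimes n}$ is a finite sum of terms $k(t,s)\,u^{l_1}_{s_1}\cdots u^{l_n}_{s_n}$. Each $k$ is independent of $u$ and continuous on the compact set $\{T\ge t\ge s_1\ge\dots\ge s_n\ge0\}$. Approximate these finitely many functions uniformly by polynomials. Since $\|u\|_{L^1}\le\sqrt T\rho$, the additional error can be made less than $\epsilon/2$.
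\end{proof}

\subsection{Further Remarks}

Neither remark is used in the proofs.

\begin{rmk}[An exactly solvable network]\label{r:example}
Take $d=1$, $\Gamma=1$, $a=\tanh$, $W=b=0$, $U=1$, $\sigma=\sqrt2$ and $h_0\sim N(0,1)$. Let $f=\Phi$ be the standard normal distribution function. Then $h_t\sim N(\mu,1)$ with $\mu=\int_0^te^{-(t-s)}\gamma(s)\,ds$, so $F_t[\gamma]=\Phi(\mu/\sqrt2)$. On the other hand, $\partial_xP_t=e^{-t}P_t\partial_x$, so \eqref{kernel} gives
\[
K_n(t,s)=2^{-n/2}\,\Phi^{(n)}(0)\prod_{i=1}^ne^{-(t-s_i)} .
\]
Comparison with the Taylor series of $\Phi$ confirms the factor $1/n!$ in $R_f^{(n)}$.

For odd $n$ we have $|\Phi^{(n)}(0)|=(n-2)!!/\sqrt{2\pi}$, so the $n$th term is of order $n^{-3/4}|\mu/\sqrt2|^n/\sqrt{n!}$. The power of $N!$ in \eqref{error} is therefore optimal. The noise is also essential. With $\sigma=0$, $h_0=0$ and $f=\tanh$, the output is $\tanh\mu$, whose series diverges for $|\mu|>\pi/2$.
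\end{rmk}

\begin{rmk}[The norm on the kernels]\label{r:sup}
Definition A.5 of \cite{Lim} is taken from \cite{BCD} and regards kernels as bounded measures, but it denotes their norm by $\|\cdot\|_\infty$. We read this as the total variation norm of \cite{BCD}, for which the radius of convergence quoted in \cite{Lim} is valid.

The supremum norms also grow at most geometrically if $a$ and $f$ extend to bounded holomorphic functions on a strip around $\RR^d$. This is the uniform analyticity that a fixed compact state space would provide. Indeed, $\phi$ then has a Lipschitz constant $L'$ on a thinner strip. For complex $\gamma$ that is small in $L^1$, the difference $h-\bar h$ solves an ordinary differential equation and satisfies $|h_t-\bar h_t|\le e^{L'T}\|\gamma\|_{L^1}$. So there are $A,\delta>0$ such that $F_t[z_1\psi_1+\dots+z_n\psi_n]$ is holomorphic and bounded by $A$ for $|z_i|\le\delta/n$, whenever the $\psi_i$ are bounded with $\|\psi_i\|_{L^1}\le1$. Cauchy's estimate gives
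\[
n!\,\Big|\int_{[0,t]^n}R_f^{(n)}(t,s)\,\psi_1(s_1)\cdots\psi_n(s_n)\,ds\Big|\le A(n/\delta)^n .
\]
Taking normalized indicators of shrinking intervals for the $\psi_i$ yields $\|R_f^{(n)}\|_{L^\infty}\le A(e/\delta)^n$.
\end{rmk}

\section{An Approximation Result for Lipschitz Activations}\label{s:C}

Now let $a$ and $f$ be merely bounded and Lipschitz. Mollification gives $a^k,f^k\in C_b^\infty$ that converge uniformly to $a,f$, with no larger supremum norms or Lipschitz constants. A superscript $k$ refers to the SRNN with these activations and the same $h_0$, input and noise. Gronwall's lemma gives
\begin{equation}\label{gron}
|h^k_t-h_t|\le Te^{LT}\|a^k-a\|_\infty
\end{equation}
for all initial states and inputs. So the outputs converge uniformly in time and input, which already extends Corollary \ref{c:poly}. For Theorem \ref{t:main} we also need convergence of the kernels.

\begin{lem}[Convergence of the kernels]\label{l:approx}
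The functions $f_n$ in \eqref{kernel} are well defined, with classical derivatives, and $K_n^k\to K_n$ at every point of $\Delta_t^n$.
\end{lem}

\begin{proof}
Let $g\in C_b^\infty$ and $0<s<\tau\le T$. We begin with the usual semigroup argument for a gradient bound \cite[Section 4.7]{BGL}. Lemma \ref{l:back} gives $|\nabla P^k_\tau g|^2\le e^{2LT}P_s^k|\nabla P^k_{\tau-s}g|^2$. Integrate over $s\in(0,\tau)$ and apply \eqref{second} with $\gamma=0$ and a deterministic initial state. This yields
\begin{equation}\label{grad}
\|\nabla P^k_\tau g\|_\infty\le c\,\tau^{-1/2}\|g\|_\infty,\qquad c=e^{LT}\sqrt{2/\lambda}.
\end{equation}
Next, It\^o's formula for $P^l_{\tau-s}g(\bar h^{k,x}_s)$ gives, exactly as for \eqref{first},
\[
P_\tau^kg-P_\tau^lg=\int_0^\tau P_s^k\big[(\phi^k-\phi^l)\cdot\nabla P^l_{\tau-s}g\big]\,ds .
\]
The bracket lies in $C_b^\infty$, because the linear parts of the drifts cancel. Applying \eqref{grad} twice and using $\int_0^\tau(s(\tau-s))^{-1/2}ds=\pi$, we get
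\begin{equation}\label{cauchy}
\|\nabla P_\tau^kg-\nabla P_\tau^lg\|_\infty\le\pi c^2\,\|a^k-a^l\|_\infty\|g\|_\infty .
\end{equation}

Let $\mathcal X$ be the Banach space of bounded uniformly continuous functions, in which $C_b^\infty$ is dense. By \eqref{grad} and \eqref{cauchy}, the $\partial_iP^k_\tau$ are bounded operators on $\mathcal X$ and form a Cauchy sequence in operator norm. By \eqref{gron}, $P_\tau^kg\to P_\tau g$ uniformly for each $g\in\mathcal X$. Hence $P_\tau g$ is continuously differentiable, and the limiting operator is $\partial_iP_\tau$. Composing $n$ such operators shows that $f_n\in\mathcal X$ and that $f_n^k\to f_n$ uniformly in $x$. With \eqref{gron}, this gives $\EE f^k_n(\bar h^k_{s_n})\to\EE f_n(\bar h_{s_n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} in general]
By the smooth case, the sequence $(K_n^k)_k$ is bounded in $L^2(\Delta^n_t)$. By Lemma \ref{l:approx} it converges to $K_n$ pointwise, and therefore weakly in $L^2$. The outputs converge too, and $\|f^k\|_\infty\le\|f\|_\infty$, so \eqref{error} and \eqref{norm} pass to the limit. The remaining assertions were deduced in Section \ref{s:proof} from these two inequalities alone.
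\end{proof}

\end{document}
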